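# Polynomial-Time Learning of Random Multilinear Sparse Logistic Models under Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilinear sparse logistic model ($\ell_0$-MLSR) classifies an order-$p$ tensor of side $d$ using $p$ weight vectors with at most $s$ nonzero entries each. Known efficient methods either stop at a critical point or require covariates of a special form. We prove that no structural condition on the covariates is needed when the weights are random. For every covariate distribution and every label noise, a convex program predicts within $\epsilon$ of the true model from $\tilde O(V\min\{s^p,d^{p/2}\}/\epsilon^2)$ samples, where $V$ measures the mean square logit. For Gaussian weights, the dependence on $V$ can be removed. The bound is nearly linear for matrices, and for every $p$ it matches the low-degree threshold of the Gaussian design. The main step is a basis-free regularity lemma for tensors of odd order. It also implies that the signs of $\tilde O(k^{p/2})$ arbitrary degree-$p$ polynomials in $k$ random bits can be efficiently distinguished from random.

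## I. Introduction

Logistic regression is often applied to images, brain recordings and other multiway arrays. Flattening such an array produces $d^p$ coefficients. Multilinear logistic regression [2] uses one weight vector per mode instead, and the $\ell_0$-MLSR model of Yang and Min [1] also requires these vectors to be sparse. Yang and Min show that their algorithm APALM$^+$ converges to a critical point. From experiments on images, they argue that the multilinear form relieves the curse of dimensionality.

However, a critical point need not predict well, and it is unclear whether any efficient method achieves the statistical saving on such data. For Gaussian covariates, about $d^{p/2}$ samples suffice for rank-one tensor regression, and there is low-degree evidence that efficient methods need that many [3]. Guarantees for tensor logistic regression also assume a random design of a specified form [4]. Recent sample bounds for matrices without restricted isometry still use isotropy and moment conditions [5].

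Arbitrary sampling distributions are understood when the covariates have a special shape. Weighted trace norms handle single matrix entries [6] and rank-one matrices [7]. For single tensor entries, the exponent $p/2$ is reached by sum-of-squares methods under uniform sampling [8], and by semirandom XOR refutation under arbitrary sampling [9]–[11]. For odd $p$, the latter works partition a hypergraph according to its heavy subsets. A collection of dense, correlated tensors has no such hypergraph.

For sparse vectors, correlated designs appear to cause computational hardness [12], [13], but every design becomes tractable when the support is random [14]. We ask the corresponding question for $\ell_0$-MLSR: if the weights are random, can any design require substantially more samples than the Gaussian one? At any fixed accuracy and signal strength, the answer is no.

The contributions of this paper are the following.

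(1) We give a polynomial-time predictor with excess risk $\tilde O(\sqrt{V\min\{s^p,d^{p/2}\}/n})$ for every covariate distribution (Theorem 1). For Gaussian weights, no moment assumption is needed (Theorem 2). To our knowledge, no efficient method was known to improve on the order $d^p$ in this generality when $s$ is proportional to $d$, which is the regime of [1].

(2) We prove a regularity lemma for arbitrary collections of tensors (Theorem 4). The sparse bound and the even-order bound follow from weighted norms, the latter in the manner of [6]. Odd orders require control of two overlapping marginals whose spectral projections do not commute. In quantum information this obstacle is called simultaneous smoothing [15]. We avoid it with an elementary monogamy inequality, related to [16].

(3) We bound the stretch of all generators computed by polynomial threshold functions (Theorem 7). Earlier attacks on low-degree generators over the reals assume sparse polynomials [17] or suitably random quadratics [18]. We also show that, for low-degree tests, our sample bound is optimal and the independence of weights and design is necessary (Theorem 8).

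## II. Symbol Definitions and Preliminaries

Throughout, $p\ge2$ is fixed and $d\ge2$. Table I lists the notation.

**Table I. Notation**

| Notation | Definition |
|---|---|
| $W$ | $w_1\otimes\cdots\otimes w_p$ |
| $\ell(t,y)$ | $\log(1+e^{-yt})$, for $y\in\{\pm1\}$ |
| $\mathbf T$, $\lVert\mathbf T\rVert$ | a list $(T_1,\dots,T_N)$ of tensors, and $(\sum_i\lVert T_i\rVert_F^2)^{1/2}$ |
| $\mathbf T(W)$ | the vector $(\langle T_i,W\rangle)_{i\le N}$ |
| $\lVert M\rVert$, $\lVert M\rVert_*$ | spectral and nuclear norms of a matrix |
| $\varepsilon$ | a uniformly random vector in $\{\pm1\}^N$ |
| $\Phi$, $\Lambda$ | $\min\{s^p,d^{p/2}\}$ and $\log(2dN)$ |
| $\lesssim$ | at most, up to a factor depending only on $p$ |

### A. Notation and preliminaries for convex relaxations

**Definition 1.** A *regularizer* is a convex function $\Omega:\mathbb R^N\to[0,\infty]$ with $\Omega(0)=0$ and $\Omega(tf)=t^2\Omega(f)$. Its conjugate is $\Omega^*(z)=\sup_f\{\langle z,f\rangle-\Omega(f)\}$. It has *cost* $\kappa$ for a random vector $F$ if
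$$\mathbb E\,\Omega(F)\le\kappa\quad\text{and}\quad\mathbb E\,\Omega^*(\varepsilon)\le\kappa .$$

**Proposition 1.**

(i) Suppose $\mathbb E\,\Omega(F)\le a$, $\langle\varepsilon,f\rangle^2\le h(\varepsilon)\Omega(f)$ whenever $\Omega(f)<\infty$, and $\mathbb Eh(\varepsilon)\le a'$. Then a multiple of $\Omega$ has cost $\sqrt{aa'}$ for $F$.

(ii) If $\Omega$ has cost $\kappa$ for $F$ and $c>0$, then $\Omega/c$ has cost $c\kappa$ for $cF$.

(iii) If $\Omega_t$ has cost $\kappa_t$ for $F_t$, then $\Omega(f)=\inf\{\sum_t\Omega_t(f_t):\sum_tf_t=f\}$ has cost $\sum_t\kappa_t$ for $\sum_tF_t$. The $F_t$ may be dependent.

*Proof.* Homogeneity gives $(\lambda\Omega)^*=\Omega^*/\lambda$, which proves (ii). In (i), $\Omega^*(\varepsilon)\le h(\varepsilon)/4$, so take $\lambda=\sqrt{a'/a}$. In (iii), $\Omega^*=\sum_t\Omega_t^*$. ∎

**Proposition 2** (matrix Khintchine inequality [19]). For $k\times k'$ matrices $M_i$,
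$$\mathbb E\Big\|\sum_i\varepsilon_iM_i\Big\|^2\lesssim\log(k+k')\max\Big\{\Big\|\sum_iM_iM_i^\top\Big\|,\Big\|\sum_iM_i^\top M_i\Big\|\Big\}.$$

**Proposition 3** (iterated form, cf. [20]). Let $Y_{ij}$, $i,j\le N$, be $q\times q$ matrices. Let $\nu$ bound $\|\sum_{i,j} Y_{ij}Y_{ij}^\top\|^{1/2}$, $\|\sum_{i,j} Y_{ij}^\top Y_{ij}\|^{1/2}$, and the norms of the two block matrices that have $Y_{ij}$ in block $(i,j)$ and in block $(j,i)$, respectively. Then
$$\mathbb E\Big\|\sum_{i\ne j}\varepsilon_i\varepsilon_jY_{ij}\Big\|\lesssim\nu\log(2Nq).$$

*Proof.* See Appendix A.

**Proposition 4** (contraction [21]). For 1-Lipschitz functions $\phi_i$ and any function $\Psi$,
$$\mathbb E\sup_f\Big\{\sum_i\varepsilon_i\phi_i(f_i)-\Psi(f)\Big\}\le\mathbb E\sup_f\Big\{\sum_i\varepsilon_if_i-\Psi(f)\Big\}.$$

**Definition 2.** Let $\mathbf T$ have entries $T(i,\alpha,\beta,\gamma)$, where $i\le N$ is the sample index and $\alpha\le d$, $\beta\le m$, $\gamma\le m$ are modes 1, 2, 3. For a set $J$ of modes, flatten $\mathbf T$ into a matrix $M$ whose rows are indexed by the modes in $J$. The *marginal* is $\rho_J(\mathbf T)=MM^\top$.

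Every marginal has trace $\|\mathbf T\|^2$. The partial trace over mode 1 satisfies $\operatorname{Tr}_1\rho_{12}=\rho_2$. By Cauchy–Schwarz,
$$\rho_J(\mathbf T_1+\dots+\mathbf T_k)\preceq k\sum_t\rho_J(\mathbf T_t).\tag{1}$$

**Assumption 1.**

(i) The vectors $w_1,\dots,w_p\in\mathbb R^d$ are independent, with $\mathbb E\,w_jw_j^\top\preceq I$ and $\|w_j\|_0\le s$. The bias satisfies $\mathbb E\,b^2\le1$.

(ii) Given $(W,b)$, the examples $(X,y)$ are i.i.d. The law of $X$ does not depend on $(W,b)$. The law of $y$ given $(X,W,b)$ is arbitrary.

For example, $w_j$ may have $\mathcal N(0,d/s)$ entries on a uniformly random support of size $s$. It may also have any fixed support of size $s$ and fixed magnitudes at most 1, with independent random signs.

## III. Proposed Framework

### A. Problem Statement

A learner receives a sample and a fresh covariate $X$, and returns a score $\hat f$. It knows $p$, $d$ and $s$, but none of the dist?butions in Assumption 1. Its excess risk is
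$$\mathcal E=\mathbb E\,\ell(\hat f,y)-\mathbb E\,\ell(\langle X,W\rangle+b,y),$$
where the expectations include the draw of $(W,b)$. When the labels follow the logistic model, the second term is the Bayes risk.

Put $V=1+\mathbb E\|X\|_F^2$. If $\mathbb E\,w_jw_j^\top=I$ for all $j$, then $V=1+\mathbb E\langle X,W\rangle^2$. Thus $V$ measures signal strength and involves no condition number.

### B. The Proposed Algorithm

**Algorithm 1.**

*Input:* $n$ labeled examples, $n-1$ further covariates, and the query $X$.

1. Insert $X$ at a uniformly random place among the further covariates, forming a list of $n$ unlabeled points.
2. For each $i\le n$, assign the $i$-th labeled point and the $i$-th unlabeled point to positions $i$ and $n+i$ in random order. Let $\mathbf X$ be the resulting list of $N=2n$ covariates.
3. Compute from $\mathbf X$ the regularizer $\Omega$ of Theorem 6 for $\mathbf X(W)+b\mathbf 1$.
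4. Minimize $\sum_{i\text{ labeled}}\ell(f_i,y_i)+\Omega(f)$ over $f\in\mathbb R^N$, to additive accuracy 1.

*Output:* the coordinate of $f$ at the position of $X$.

**Theorem 1.** Under Assumption 1, Algorithm 1 runs in polynomial time, and for every covariate distribution
$$\mathcal E\lesssim\log(dn)\sqrt{\frac{V\min\{s^p,d^{p/2}\}}{n}}.$$

*Proof.* See Appendix F.

**Theorem 2.** Let $w_1,\dots,w_p$ be independent standard Gaussian vectors, $b=0$ and $n\ge d^{p/2}$. Let the covariates have any distribution independent of $W$, with no moment condition. Suppose that the labels follow the logistic model. Then Algorithm 1, applied after rescaling each covariate, satisfies
$$\mathcal E\lesssim\log^p(dn)\,(d^{p/2}/n)^{1/4}.$$
If instead $y=\operatorname{sign}\langle X,W\rangle$ and $X\ne0$, the same bound holds for the misclassification probability.

*Proof.* See Appendix G.

**Remark 1.**

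(i) We use real arithmetic with exact eigendecompositions. Every regularizer below is given by a semidefinite program of polynomial size, so Step 4 is a convex program that the ellipsoid method solves.

(ii) The theorems apply to any model that is multilinear in $p$ independent parameter blocks. For a rank-$r$ matrix, the two factors have $rd$ entries each, so the dimension term is $rd$.

(iii) The predictor is improper: it returns scores and does not return weight vectors.

## IV. Sample Complexity Analysis

For even $p$, we regard $W$ as a rank-one matrix of side $d^{p/2}$. For odd $p$, flattening would lose a factor $\sqrt d$. We then write $W=u\otimes v\otimes w$, where $u=w_1$ and each of $v,w$ is a tensor product of $(p-1)/2$ of the other vectors. These three vectors are independent and have second moment matrices at most $I$. Put
$$m=d^{(p-1)/2},\qquad\eta=d^{-1/2},\qquad\text{so that}\qquad m/\eta=dm\eta=d^{p/2}.\tag{2}$$

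We establish three properties.

**Property 1.**

(i) A list of matrices of side $q$ and norm 1 has cost about $\sqrt q$.

(ii) Every list of tensors is a sum of inexpensive matrix parts and one part that is spread out in both $\rho_{12}$ and $\rho_{13}$.

(iii) The spread part has cost about $d^{p/4}$.

### A. Regularizers for matrices

**Theorem 3.** Let $M_1,\dots,M_N$ have at most $q$ rows and columns. There is an explicit regularizer of cost $\lesssim\sqrt{q\log 2q}\,\|\mathbf M\|$ for $(u^\top M_iv)_i$, valid for all independent $u,v$ with second moment matrices at most $I$.

*Proof.* See Appendix B.

### B. Decomposition of an arbitrary design

**Theorem 4.** Let $\mathbf X$ be as in Definition 2, with $\|\mathbf X\|=1$. In polynomial time one can write
$$\mathbf X=\sum_{t}\mathbf H_t+\mathbf R+\mathbf L,$$
with at most $1/\eta$ terms $\mathbf H_t$, so that:

(i) for each $t$, either $\rho_{12}(\mathbf H_t)$ or $\rho_{13}(\mathbf H_t)$ has rank at most $m$, and $\sum_t\|\mathbf H_t\|\le\eta^{-1/2}$;

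(ii) $\|\mathbf R\|\le3\sqrt\eta$;

(iii) $\|\mathbf L\|\le3$, and there are explicit $B_2,B_3\succ0$ with
$$\rho_{12}(\mathbf L)\preceq I\otimes B_2,\qquad\rho_{13}(\mathbf L)\preceq I\otimes B_3,\qquad\operatorname{tr}B_2+\operatorname{tr}B_3\lesssim\eta\Lambda.$$

*Proof.* See Appendix C.

### C. A regularizer for every design

**Theorem 5.** If $\mathbf L$ satisfies Theorem 4(iii), there is an explicit regularizer of cost $\lesssim\Lambda d^{p/4}$ for $\mathbf L(W)$.

*Proof.* See Appendix D.

**Theorem 6.** From any list $\mathbf X$ of $N$ order-$p$ tensors, one can compute in polynomial time a regularizer of cost $\lesssim\Lambda\sqrt\Phi\,\|\mathbf X\|$ for $\mathbf X(W)$. It is valid for every law of $W$ satisfying Assumption 1(i). Including the term $b\mathbf 1$ adds $\sqrt N$ to the cost.

*Proof.* See Appendix E.

### D. Generators computed by polynomial threshold functions

**Theorem 7.** Let $P_1,\dots,P_N$ be arbitrary nonzero multilinear polynomials of degree at most $p$ in $k\ge2$ variables, with $N\ge C_pk^{p/2}\log^2k$. Let $x$ be uniform on $\{\pm1\}^k$. Given the polynomials, a polynomial-time test distinguishes $(\operatorname{sign}P_i(x))_i$ from a uniform sign vector with advantage at least $c_p>0$. The sign of zero may be chosen arbitrarily.

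*Proof.* See Appendix H.

## V. Optimality and Comparison

### A. Baseline Algorithms

Table II compares guarantees at constant accuracy and signal strength, omitting logarithms. The comparison is theoretical, and we report no experiments.

**Table II. Polynomial-time guarantees**

| Method | Covariates | Weights | Samples |
|---|---|---|---|
| Ridge regression on flattened data | arbitrary | random | $d^p$ |
| Riemannian methods, linear responses [3] | Gaussian | arbitrary | $d^{p/2}$ |
| Weighted trace norm, $p=2$ [6] | single entries | bounded | $d$ |
| Refutation methods [8]–[11] | single entries | bounded | $d^{p/2}$ |
| Algorithm 1 | arbitrary | random | $\min\{s^p,d^{p/2}\}$ |

### B. Lower Bounds

We use the low-degree framework [22] and adapt the negative spike construction of [12], [13]. Let $U$ be a tensor product of $p$ independent vectors, each uniform among the vectors with exactly $s$ nonzero entries equal to $\pm s^{-1/2}$. Fix $K\ge1$ and consider two laws for $n$ examples.

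- Under $\mathbb P_0$, $X\sim\mathcal N(0,I)$ and $y$ is an independent uniform sign.
- Under $\mathbb P_1$, $X\sim\mathcal N(0,I-(1-1/K)UU^\top)$ and $y$ is logistic with logit $\sqrt K\langle X,U\rangle$.

Here $U$ is flattened to a unit vector. The logit has variance 1 for every $K$.

**Theorem 8.** Let $g$ be a polynomial of degree at most $\Delta$ in the covariates, with coefficients depending arbitrarily on the labels. Suppose $\mathbb E_0g=0$, $\mathbb E_0g^2=1$ and $z:=\Delta^p/\Phi\le1/2$. Then
$$(\mathbb E_1g)^2\le\exp(nz/K+4nz^2)-1.$$

*Proof.* See Appendix I.

A predictor with small excess risk would distinguish the two laws. Two choices of $K$ are therefore relevant.

(i) For $K=1$, multiply each factor of $U$ by $\sqrt d$ and divide $X$ by $d^{p/2}$. Assumption 1 then holds with $V=2$. Tests of polylogarithmic degree need $\tilde\Omega(\Phi)$ samples, which matches Theorem 1.

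(ii) For $K=\Phi$ and $s\ge\sqrt d$, the design depends on the weights, and these tests need $\tilde\Omega(d^p)$ samples. This is evidence that the independence in Assumption 1(ii) cannot be dropped.

Both conclusions concern low-degree tests. They are not lower bounds for all algorithms.

## VI. Conclusion

For random weights, multilinear structure reduces the sample size needed by efficient logistic regression from $d^p$ to about $\min\{s^p,d^{p/2}\}$ under every design. This gives a global guarantee for the advantage that [1] observed experimentally, and it matches the low-degree threshold of the Gaussian design. We do not prove that APALM$^+$ itself attains this guarantee, and we do not claim that our dependence on the accuracy is optimal. A rate of order $1/n$ under arbitrary designs remains open.

## Appendix: Proofs for the Sample Complexity Analysis

### A. Proof of Proposition 3

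For a uniformly random subset $J\subseteq[N]$,
$$\sum_{i\ne j}\varepsilon_i\varepsilon_jY_{ij}=4\,\mathbb E_J\sum_{i\in J,\,j\notin J}\varepsilon_i\varepsilon_jY_{ij}.$$
For fixed $J$, the signs $\varepsilon_j$ on the right can be replaced by an independent copy $\varepsilon'_j$. The resulting sum is a conditional expectation of $\sum_{i,j}\varepsilon_i\varepsilon_j'Y_{ij}$. By Jensen's inequality, it suffices to bound this last sum.

Put $Z_i=\sum_j\varepsilon'_jY_{ij}$. Given $\varepsilon'$, Proposition 2 bounds the expected norm by $O(\sqrt{\log2q})$ times the larger norm of the horizontal and vertical concatenations of the $Z_i$. Each concatenation is a Rademacher series in $\varepsilon'$. Their four variance parameters are the squares of the four quantities bounded by $\nu$. Apply Proposition 2 again. ∎

### B. Proof of Theorem 3

By Proposition 1(ii), assume $\|\mathbf M\|=1$. Set
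$$A=\sum_iM_iM_i^\top+I/q,\qquad B=\sum_iM_i^\top M_i+I/q,$$
$$\Omega(f)=\inf\{\|A^{1/2}ZB^{1/2}\|_*^2:\ \langle M_i,Z\rangle=f_i\text{ for all }i\}.$$
For $F=(u^\top M_iv)_i$, the choice $Z=uv^\top$ gives
$$\mathbb E\,\Omega(F)\le\mathbb E[u^\top Au]\,\mathbb E[v^\top Bv]\le\operatorname{tr}A\operatorname{tr}B\le4.$$

Let $\tilde M_i=A^{-1/2}M_iB^{-1/2}$. Duality of the nuclear and spectral norms gives $\langle\varepsilon,f\rangle^2\le\|\sum_i\varepsilon_i\tilde M_i\|^2\,\Omega(f)$. Since $B^{-1}\preceq qI$,
$$\sum_i\tilde M_i\tilde M_i^\top\preceq qA^{-1/2}\Big(\sum_iM_iM_i^\top\Big)A^{-1/2}\preceq qI.$$
Likewise $\sum_i\tilde M_i^\top\tilde M_i\preceq qI$. Propositions 2 and 1(i) finish the proof. ∎

### C. Proof of Theorem 4

Projecting away large eigenvalues of $\rho_{12}$ can create large eigenvalues of $\rho_{13}$. The next two lemmas control this effect.

**Lemma 1** (monogamy). Let $P$ be an orthogonal projector on modes 1 and 2 with $\operatorname{Tr}_1P\preceq I$. Then, for every $\mathbf T$,
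$$\rho_{13}(P\mathbf T)\preceq I\otimes\rho_3(P\mathbf T).$$

*Proof.* Choose an orthonormal basis of the range of $P$, written as $d\times m$ matrices $A_l$. Then $\sum_lA_l^\top A_l=\operatorname{Tr}_1P\preceq I$. Expand
$$(P\mathbf T)(i,\alpha,\beta,\gamma)=\sum_lA_l(\alpha,\beta)D_l(\gamma,i).$$
Orthonormality gives $\rho_3(P\mathbf T)=\sum_lD_lD_l^\top$.

Let $Z$ be a $d\times m$ matrix, viewed as a vector on modes 1 and 3. The quadratic form of $\rho_{13}(P\mathbf T)$ at $Z$ equals
$$\Big\|\sum_lA_l^\top ZD_l\Big\|_F^2\le\Big\|\sum_lA_l^\top A_l\Big\|\sum_l\|ZD_l\|_F^2\le\operatorname{tr}\big(Z\rho_3(P\mathbf T)Z^\top\big).$$
The right side is the quadratic form of $I\otimes\rho_3(P\mathbf T)$. ∎

**Lemma 2** (splitting). Every $\mathbf T$ can be written as $\mathbf T'+\mathbf T''$, where $\|\mathbf T'\|\le\|\mathbf T\|$,
$$\rho_{12}(\mathbf T')\preceq I\otimes B',\qquad\rho_{13}(\mathbf T'')\preceq I\otimes B'',$$
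and $\operatorname{tr}B'+\operatorname{tr}B''\lesssim\|\mathbf T\|^2\log2m$.

*Proof.* Assume $\|\mathbf T\|=1$ and put $r=\lceil\log_2m\rceil$. For $0\le k<r$, let $Q_k$ be the spectral projector of $\rho_2(\mathbf T)$ for the interval $(2^{-k-1},2^{-k}]$. Let $Q_r$ correspond to $[0,2^{-r}]$. Then
$$\sum_{k\le r}2^{-k}\operatorname{rank}Q_k\le3.$$

Let $P_k$ be the spectral projector of $\rho_{12}(Q_k\mathbf T)$ for the eigenvalues above $2^{-k}$. Its range lies in that of $I\otimes Q_k$. Since $P_k\preceq2^k\rho_{12}(Q_k\mathbf T)$,
$$\operatorname{Tr}_1P_k\preceq2^kQ_k\rho_2(\mathbf T)Q_k\preceq Q_k.$$
Thus $P=\sum_kP_k$ is a projector with $\operatorname{Tr}_1P\preceq I$.

Put $\mathbf T''=P\mathbf T$. By Lemma 1 we can take $B''=\rho_3(P\mathbf T)$, which has trace at most 1.

The remainder is $\mathbf T'=(I-P)\mathbf T=\sum_k(I-P_k)Q_k\mathbf T$. By (1),
$$\rho_{12}(\mathbf T')\preceq(r+1)\,I\otimes\sum_k2^{-k}Q_k.$$
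This gives $B'$ of trace at most $3(r+1)$. ∎

*Proof of the theorem.* Start with $\mathbf Y=\mathbf X$. Suppose the $m$ largest eigenvalues of $\rho_{12}(\mathbf Y)$, or those of $\rho_{13}(\mathbf Y)$, sum to at least $\eta$. Let $\mathbf H_t$ be the projection of $\mathbf Y$ onto the corresponding $m$ eigenvectors, subtract it from $\mathbf Y$, and repeat.

Each step lowers $\|\mathbf Y\|^2$ by $\|\mathbf H_t\|^2\ge\eta$. Hence there are at most $1/\eta$ steps, and
$$\sum_t\|\mathbf H_t\|\le\eta^{-1/2}\sum_t\|\mathbf H_t\|^2\le\eta^{-1/2}.$$
This proves (i).

For the final $\mathbf Y$ and $j\in\{2,3\}$, let $\mathbf E_j$ be its projection onto the top $m$ eigenvectors of $\rho_{1j}(\mathbf Y)$. The stopping rule gives
$$\|\mathbf E_j\|^2<\eta,\qquad\rho_{1j}(\mathbf Y-\mathbf E_j)\preceq(\eta/m)I.$$
Apply Lemma 2 to the difference $\mathbf E_2-\mathbf E_3=\mathbf T'+\mathbf T''$, whose norm is at most $2\sqrt\eta$. Define
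$$\mathbf L=(\mathbf Y-\mathbf E_2)+\mathbf T'=(\mathbf Y-\mathbf E_3)-\mathbf T''.$$

The first expression controls $\rho_{12}(\mathbf L)$ and the second controls $\rho_{13}(\mathbf L)$. By (1), we can take
$$B_2=(2\eta/m)I+2B',\qquad B_3=(2\eta/m)I+2B''.$$
Their traces are $\lesssim\eta\Lambda$, and $\|\mathbf L\|\le1+2\sqrt\eta\le3$. This proves (iii).

Finally, $\mathbf R=\mathbf Y-\mathbf L=\mathbf E_2-\mathbf T'$ has norm at most $3\sqrt\eta$, which proves (ii). ∎

### D. Proof of Theorem 5

We use the Cauchy–Schwarz step from odd-order refutation [8], [9], with weights in the spirit of [6], [11].

*Step 1: normalization.* Put $\theta=\operatorname{tr}B_2+\operatorname{tr}B_3$ and $A=\rho_1(\mathbf L)+I/d$, so that $\operatorname{tr}A\le10$. Let $\mathbf S$ be obtained by applying $A^{-1/2}$ to mode 1 of $\mathbf L$. Since $A^{-1}\preceq dI$,
$$\rho_1(\mathbf S)\preceq I,\qquad\rho_{1j}(\mathbf S)\preceq d\,I\otimes B_j\quad(j=2,3).\tag{3}$$

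Define $m^2\times m^2$ matrices by
$$Y_{ij}[(\beta,\gamma'),(\beta',\gamma)]=\sum_\alpha S(i,\alpha,\beta,\gamma)\,S(j,\alpha,\beta',\gamma').$$
Then $Y_{ji}=Y_{ij}^\top$. Consequently
$$D:=\sum_{i,j}Y_{ij}Y_{ij}^\top=\sum_{i,j}Y_{ij}^\top Y_{ij},\qquad\operatorname{tr}D=\operatorname{tr}\big(\rho_1(\mathbf S)^2\big)\le d.$$
Set
$$G=\frac Dd+\frac I{m^2}+\frac{B_2\otimes I+I\otimes B_3}{\theta m}.$$
This matrix has trace at most 3.

*Step 2: the regularizer.* For symmetric $Z$, let $\mathcal Y(Z)$ be the symmetric $N\times N$ matrix with entries $\langle Y_{ij},Z\rangle$. Define
$$\Omega(f)=\inf\Big\{\langle G,Z\rangle+\frac{\operatorname{tr}(\mathcal Y(Z)+tI)}d:\ Z\succeq0,\ t\ge0,\ \mathcal Y(Z)+tI\succeq ff^\top\Big\}.$$
By a Schur complement, the last constraint is a linear matrix inequality in $(f,Z,t)$. Hence $\Omega$ is convex. It is also nonnegative and 2-homogeneous.

*Step 3: the true model.* Define $g_i\in\mathbb R^d$ by
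$$g_i(\alpha)=\sum_{\beta,\gamma}S(i,\alpha,\beta,\gamma)v_\beta w_\gamma,$$
and put $x=v\otimes w$. Then $x^\top Y_{ij}x=\langle g_i,g_j\rangle$ and $\mathbf L(W)_i=\langle A^{1/2}u,g_i\rangle$.

By Cauchy–Schwarz, the pair $Z=(u^\top Au)xx^\top$, $t=0$ is feasible for $f=\mathbf L(W)$. Moreover, $\mathbb E\,xx^\top\preceq I$ and $\mathbb E\sum_i\|g_i\|^2\le\|\mathbf S\|^2\le d$. Since $u$ is independent of $(v,w)$,
$$\mathbb E\,\Omega(\mathbf L(W))\le\operatorname{tr}A\,(\operatorname{tr}G+1)\le40.\tag{4}$$

*Step 4: random signs.* Put $\tilde Y_{ij}=G^{-1/2}Y_{ij}G^{-1/2}$. For any feasible $(Z,t)$,
$$\langle\varepsilon,f\rangle^2\le\operatorname{tr}(\mathcal Y(Z)+tI)+\Big\langle\sum_{i\ne j}\varepsilon_i\varepsilon_jY_{ij},Z\Big\rangle.$$
So Proposition 1(i) applies with
$$h(\varepsilon)=d+\Big\|\sum_{i\ne j}\varepsilon_i\varepsilon_j\tilde Y_{ij}\Big\|.$$

We bound the four quantities in Proposition 3. Since $G^{-1}\preceq m^2I$ and $D\preceq dG$, both $\sum\tilde Y_{ij}\tilde Y_{ij}^\top$ and $\sum\tilde Y_{ij}^\top\tilde Y_{ij}$ have norm at most $m^2d=d^p$.

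For the first block matrix, take arbitrary $x_i,y_j\in\mathbb R^m\otimes\mathbb R^m$. Let $\mathbf S'$ be obtained by applying $B_3^{-1/2}$ to mode 3 of $\mathbf S$. Put $x_i'=(I\otimes B_3^{1/2})x_i$ and $y_j'=(I\otimes B_3^{1/2})y_j$. Then
$$\sum_{i,j}x_i^\top Y_{ij}y_j=\sum_{\alpha,\gamma,\gamma'}\Big[\sum_{i,\beta}S'(i,\alpha,\beta,\gamma)x_i'(\beta,\gamma')\Big]\Big[\sum_{j,\beta'}S'(j,\alpha,\beta',\gamma')y_j'(\beta',\gamma)\Big].$$
By (3), $\rho_{13}(\mathbf S')\preceq dI$. The squares of the first brackets therefore sum to at most
$$d\sum_i\|x_i'\|^2\le d\theta m\sum_ix_i^\top Gx_i.$$
The same bound holds for the second brackets, with $y_j$ in place of $x_i$. By Cauchy–Schwarz, the matrix with $\tilde Y_{ij}$ in block $(i,j)$ has norm at most $d\theta m$.

For the second block matrix,
$$\sum_{i,j}x_j^\top Y_{ij}y_i=\sum_{\alpha,\beta,\beta'}\Big[\sum_{i,\gamma}S(i,\alpha,\beta,\gamma)y_i(\beta',\gamma)\Big]\Big[\sum_{j,\gamma'}S(j,\alpha,\beta',\gamma')x_j(\beta,\gamma')\Big].$$
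The same argument, using mode 2 and $B_2\otimes I$, again gives the bound $d\theta m$.

By (2), $d\theta m\lesssim\Lambda d^{p/2}$. Proposition 3 now gives $\mathbb Eh(\varepsilon)\lesssim\Lambda^2d^{p/2}$. Combine this with (4) and Proposition 1(i). ∎

### E. Proof of Theorem 6

By Proposition 1(ii), assume $\|\mathbf X\|=1$. For even $p$, Theorem 3 with $q=d^{p/2}$ gives cost $\lesssim\sqrt\Lambda\,d^{p/4}$.

For odd $p$, apply Theorem 4 and treat the parts separately.

- Suppose $\rho_{12}(\mathbf H_t)$ has rank at most $m$. The coordinates of $u\otimes v$ along an orthonormal basis of its range have second moment matrix at most $I$, and they are independent of $w$. So Theorem 3 applies with $q=m$. The case of $\rho_{13}$ is symmetric. The total cost of these terms is $\lesssim\sqrt{m\Lambda/\eta}$.
- Flatten $\mathbf R$ into $dm\times m$ matrices. Theorem 3 gives cost $\lesssim\sqrt{dm\Lambda\eta}$.
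- Theorem 5 gives cost $\lesssim\Lambda d^{p/4}$ for $\mathbf L(W)$.

By (2) and Proposition 1(iii), the total cost is $\lesssim\Lambda d^{p/4}$.

If $s^p<d^{p/2}$, use a weighted $\ell_1$ norm instead. For each tensor entry $e$, put $c_e=(\sum_iX_i(e)^2)^{1/2}$, and define
$$\Omega(f)=\inf\Big\{\Big(\sum_ec_e|Z(e)|\Big)^2:\ \mathbf X(Z)=f\Big\}.$$
Since $W$ has at most $s^p$ nonzero entries,
$$\mathbb E\,\Omega(\mathbf X(W))\le s^p\sum_ec_e^2\,\mathbb E\,W(e)^2\le s^p.$$
We can take $h(\varepsilon)=\max_{e:\,c_e>0}(\sum_i\varepsilon_iX_i(e))^2/c_e^2$. Hoeffding's inequality and a union bound give $\mathbb Eh\lesssim\Lambda$. The cost is therefore $\lesssim\sqrt{s^p\Lambda}$.

For the bias, set $\Omega_0(t\mathbf 1)=t^2$ and $\Omega_0=\infty$ on nonconstant vectors. Proposition 1(i), with $h=(\sum_i\varepsilon_i)^2$, gives cost $\sqrt N$. ∎

### F. Proof of Theorem 1

Give the unlabeled points their unobserved labels. Conditional on $(W,b)$, the $2n$ positioned examples are i.i.d. and independent of the random orders in Step 2.

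Let $L_{\rm tr}$ and $L_{\rm te}$ be the total losses on the labeled and unlabeled positions. Let $f^*=\mathbf X(W)+b\mathbf 1$, and let $\kappa(\mathbf X)$ be the cost in Theorem 6. The vector $\hat f$ computed in Step 4 satisfies
$$L_{\rm te}(\hat f)\le L_{\rm tr}(f^*)+\Omega(f^*)+1+\sup_f\{L_{\rm te}(f)-L_{\rm tr}(f)-\Omega(f)\}.\tag{5}$$
Because $(W,b)$ is independent of $\mathbf X$, we have $\mathbb E\,\Omega(f^*)\le\mathbb E\,\kappa(\mathbf X)$.

Now condition on the positioned examples. For independent uniform signs $\xi_i$,
$$L_{\rm te}(f)-L_{\rm tr}(f)=\sum_{i\le n}\xi_i\,\ell(f_i,y_i)-\sum_{i\le n}\xi_i\,\ell(f_{n+i},y_{n+i}).$$
Split the supremum in (5) between these two sums, assigning the penalty $\Omega/2$ to each. Proposition 4 replaces the losses by the coordinates of $f$. By Jensen's inequality, adding independent signs on the other $n$ coordinates can only increase the expected supremum. Each part therefore has expectation at most
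$$\mathbb E(\Omega/2)^*(\varepsilon)=2\,\mathbb E\,\Omega^*(\varepsilon)\le2\kappa(\mathbf X).$$

The query occupies a uniformly random unlabeled position, so its expected loss is $\mathbb EL_{\rm te}(\hat f)/n$. Hence
$$\mathcal E\le\frac{5\,\mathbb E\,\kappa(\mathbf X)+1}n.$$
Finally, $\mathbb E\|\mathbf X\|\le\sqrt{2nV}$, which gives the stated bound. ∎

### G. Proof of Theorem 2

Let $0<a<1$, let $g$ be a standard Gaussian vector, and let $M$ be a matrix with $\|M\|_F=1$. Then $\|Mg\|^2$ is a convex combination of squared standard Gaussians. By Jensen's inequality,
$$\mathbb E\|Mg\|^{-a}\le\mathbb E|g_1|^{-a}\le1+\frac1{1-a}.$$
Contracting one mode at a time gives
$$\mathbb E|\langle X,W\rangle|^{-a}\le\Big(1+\frac1{1-a}\Big)^p\qquad\text{whenever }\|X\|_F=1.$$
For $T\ge e^2$, take $a=1-1/\log T$ and use $e^{-x}\le x^{-a}$. For such $X$,
$$\mathbb E\,e^{-T|\langle X,W\rangle|}\le e(1+\log T)^p/T.\tag{6}$$

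For logistic labels, run Algorithm 1 on $\tilde X=X\min\{1,T/\|X\|_F\}$. Put $f=\langle X,W\rangle$ and $\tilde f=\langle\tilde X,W\rangle$. Theorem 1 allows arbitrary labels, so the excess risk relative to $\tilde f$ is
$$\lesssim T\log(dn)\sqrt{d^{p/2}/n}.$$

The conditional excess risk of $\tilde f$ relative to $f$ is the Kullback–Leibler divergence between their label distributions. It vanishes if $\|X\|_F\le T$. Otherwise $f$ and $\tilde f$ have the same sign and $|f|\ge|\tilde f|$. The divergence then increases with $|f|$, so it is at most its limit $\log(1+e^{-|\tilde f|})$. By (6), its mean is $\lesssim\log^p(T)/T$. Choose
$$T=\max\{e^2,(n/d^{p/2})^{1/4}\}.$$

For sign labels, use $\tilde X=TX/\|X\|_F$. The loss of $\tilde f$ is at most $e^{-|\tilde f|}$, so the same bound applies to the learner's total expected loss. Every misclassification incurs loss at least $\log2$. ∎

### H. Proof of Theorem 7

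Keep only the first $N=\lceil C_pk^{p/2}\log^2k\rceil$ polynomials, and normalize them so that $\mathbb EP_i(x)^2=1$. Put $F=(P_i(x))_i$.

*Reduction to independent factors.* Fix $1\le j\le p$ and a prime $Q$ between $\max\{k,p\}$ and twice that number. Color each variable $a\in[k]$ by $\pi(a)\bmod j$, where $\pi$ is a uniform polynomial of degree less than $p$ over $\mathbb F_Q$. There are $O(k^p)$ such colorings.

The colors are $p$-wise independent and identically distributed, and each color has probability at least $1/(2j)$. Hence every $j$-set receives $j$ distinct colors with the same probability $r_j\ge j!/(2j)^j$. The degree-$j$ part of $P_i$ is therefore $r_j^{-1}$ times the average, over colorings, of its restriction to monomials with $j$ distinct colors.

Each restriction is a multilinear form in the $j$ color classes of $x$, with coefficient norm at most 1. These classes are independent and have second moment matrices at most $I$. Pad the form to order $p$ with constant unit vectors, and treat the constant terms in the same way. Theorem 6 and Proposition 1 give a regularizer $\Omega$ for $F$ of cost
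$$\kappa\lesssim k^{p/4}\sqrt N\log(2kN).$$

*The test.* Let $\delta=e^{-2p}/12$. For a uniform sign vector $y$, Markov's inequality gives $\Omega^*(y)\le\kappa/\delta$ with probability at least $1-\delta$.

For the generator's output, $\langle y,F\rangle=\|F\|_1$. Hypercontractivity gives $\mathbb E|P_i(x)|\ge e^{-p}$ [23, Theorem 9.22], and $\mathbb E\|F\|_1^2\le N^2$. By the Paley–Zygmund inequality, $\|F\|_1\ge e^{-p}N/2$ with probability at least $3\delta$. With probability at least $2\delta$, we also have $\Omega(F)\le\kappa/\delta$. On this event, optimizing over multiples of $F$ gives
$$\Omega^*(y)\ge\frac{\|F\|_1^2}{4\,\Omega(F)}\ge\frac{e^{-2p}\delta N^2}{16\kappa}>\frac{2\kappa}\delta,$$
provided $C_p$ is large enough. Computing $\Omega^*(y)$ approximately by semidefinite programming therefore gives advantage at least $\delta$. ∎

### I. Proof of Theorem 8

Let $h_j$ be the orthonormal Hermite polynomials, and put $t=\langle X,U\rangle$. The law of $(t,y)$ under $\mathbb P_1$ is invariant under a joint sign change. Given $U$, the likelihood ratio of one example is thus
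$$\sum_{j\ge0}c_jh_j(t)y^j,\qquad c_j=\mathbb E_1[h_j(t)y^j].$$
Here $c_0=1$ and $c_1^2\le\mathbb E_1t^2=1/K$. The inequality $|h_j(t)|\le e^{t^2/4}$ [24] gives $c_j^2\le2$.

Write $\psi(x)=\sum_jc_j^2x^j$ and $\psi(x)^n=\sum_ja_jx^j$, so that $a_j\ge0$. By Hermite orthogonality, the degree-$\Delta$ projection of the full likelihood ratio has squared norm
$$\sum_{j\le\Delta}a_j\,\mathbb E\langle U,U'\rangle^j,\tag{7}$$
where $U'$ is an independent copy of $U$.

The overlap $r$ of two corresponding factors is $s^{-1}$ times a sum of $H$ independent signs. The variable $H$ is hypergeometric with mean $\mu=s^2/d$. Its $i$-th factorial moment is at most $\mu^i$, which gives $\mathbb EH^k\le(\mu+k)^k$. The odd moments of $r$ vanish, and
$$\mathbb E\,r^{2k}\le\Big(\frac{2k(\mu+k)}{s^2}\Big)^k\le\Big(\frac{2k}{\min\{s,\sqrt d\}}\Big)^{2k}.$$
Hence $\mathbb E\langle U,U'\rangle^j\le z^j$ for $j\le\Delta$. For $z\le1/2$, the sum (7) is at most
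$$\psi(z)^n\le(1+z/K+4z^2)^n\le\exp(nz/K+4nz^2).$$
Subtract the constant term and apply Cauchy–Schwarz. ∎
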